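# The Price of Selection on Variance for Optimal Continuous Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimally weighted average derivative effect weights doses by the inverse conditional variance of the outcome, and it remains causal when agents select into treatment on that variance. We ask what this robustness costs when treatment is fully unconfounded. Mixing the conditional variance with the outcome's Stein kernel gives closed-form, non-negative weights on individual causal derivatives. Their conditional efficiency bound is never larger, and it is strictly smaller whenever any weighting by dose, covariates and outcome rank can improve on inverse-variance weighting. The cost is zero only if the outcome is Gaussian or the precision-weighted propensity lies in a treatment desert, where non-Gaussian exceptions exist. For a dose with a regular density, the least possible cost is of the order of the cube of the distance from normality.

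## 1 Introduction

A researcher who summarizes a dose-response relationship by one number must decide how to average the marginal effects. An established approach chooses the average that can be estimated most precisely. Crump et al. (2006) solved this problem for a binary treatment, and Hines, Diaz-Ordaz and Vansteelandt (2023) solved it for a continuous one. The solution weights the outcome by $\omega(D,X)(D-e_\omega(X))$, where $\omega=\sigma^{-2}$ is the conditional precision of the outcome and $e_\omega$ is the precision-weighted mean dose.

Yu (2026) shows that this estimand needs only conditional mean independence. Agents may therefore sort into doses according to the variance of their outcomes. The estimand also remains identified when the dose distribution has mass points or interior gaps, called treatment deserts.

Is this relaxation free? In a randomized experiment, or under the usual form of unconfoundedness, the whole distribution of potential outcomes is independent of the dose given covariates. Quantile derivatives are then averages of individual causal derivatives (Hoderlein and Mammen, 2007), so the weights may also depend on a unit's rank in the outcome distribution. We show that selection on variance rules out every such weight. We call the resulting loss of precision the *price of selection on variance*.

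Gains from non-Gaussian errors are well understood when a single error distribution is shifted or rescaled by the regressors.

- Chernoff and Savage (1958) showed that normal scores improve on the difference in means except under normality.
- Efficient weights on quantiles go back to Chernoff, Gastwirth and Johns (1967). They were developed for regression by Zhao and Xiao (2014) and for experiments by Athey et al. (2023). They involve the second derivative of the log density and can be negative.
- Feng et al. (2024) find the best monotone influence function in a linear model with independent errors.

Relatedly, Kim (2026) obtains gains for the average treatment effect in a structured model with arm-specific errors, and Chaudhuri, Doksum and Samarov (1997) estimate average quantile derivatives with given weights. To our knowledge, no earlier result compares the two identifying assumptions when effects and the shape of the outcome distribution vary freely with dose and covariates. That is the setting for which optimal estimands were designed.

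Our first contribution is an explicit estimand that improves on precision weighting at every such law. It replaces $\sigma^2$ by a convex combination of $\sigma^2$ and the Stein kernel of the outcome. Its weights on individual derivatives are non-negative and involve no derivative of a density. The improvement is strict unless precision weighting is already optimal among all rank-dependent weights, including signed ones.

Our second contribution is to determine when the price vanishes and how small it can be. The classical answer, that it vanishes only under normality, holds when $e_\omega$ belongs to the support of the dose. It fails when $e_\omega$ lies in a desert, as it does for every binary treatment. If the dose falls within $\eta$ of $e_\omega$ with probability of order $\eta^\gamma$, the least price at distance $\delta$ from normality is of exact order $\delta^{2+\gamma}$.

Section 2 introduces rank balancing weights, and Section 3 contains the main results. Section 4 gives a Debiased Machine Learning (DML) estimator. Section 5 concludes, and the Appendix contains the proofs.

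## 2 Rank Balancing Weights

We observe independent copies of $(Y,D,X)$, where the dose $D$ lies in a bounded interval $[\underline d,\bar d]$. Its conditional law is otherwise arbitrary. Let $\mu(d,x)$, $\sigma^2(d,x)$ and $Q(d,x,\cdot)$ be the conditional mean, variance and quantile function of $Y$.

Let $U$ be the rank of $Y$ in its distribution given $(D,X)$, with ties broken by an independent uniform variable. Then $Y=Q(D,X,U)$, and $U$ is uniform on $(0,1)$ and independent of $(D,X)$. Functions written without arguments are evaluated at $(D,X,U)$.

### 2.1 Identification under Full Independence

**Definition 1 (Rank Balancing Weights).** The class $\mathcal A$ consists of the bounded functions $\alpha(d,x,u)$ with $\mathbb E[\alpha\mid X,U]=0$ and $\mathbb E[\alpha D]=1$. The estimand and cumulative weight of $\alpha$ are
$$
\tau_\alpha=\mathbb E[\alpha(D,X,U)Y],\qquad W_\alpha(d,x,u)=\mathbb E[\alpha(D,x,u)\mathbb I(D>d)\mid X=x].
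$$
The subclass $\mathcal A_+$ requires $W_\alpha(\cdot,x,u)\ge0$ for almost every $(x,u)$.

Weights that do not depend on $u$ are the bounded balancing weights of Hines et al. (2023) and Yu (2026).

**Assumption 1.**

(a) $Y=Y(D)$.

(b) The path $Y(\cdot)$ is independent of $D$ given $X$.

(c) The path is absolutely continuous on $[\underline d,\bar d]$, and $\mathbb E[|Y(\underline d)|+\int|Y'(d)|\,\mathrm dd]<\infty$.

**Proposition 1.** *Let $U(d)$ be the rank of $Y(d)$ in its distribution given $X$. Under Assumption 1, every $\alpha\in\mathcal A$ satisfies*
$$
\tau_\alpha=\mathbb E\int_{\underline d}^{\bar d}W_\alpha(d,X,U(d))\,Y'(d)\,\mathrm dd,\qquad 
\mathbb E\int_{\underline d}^{\bar d}W_\alpha(d,X,U(d))\,\mathrm dd=1 .
$$

Each $\alpha\in\mathcal A_+$ thus identifies a convex average of individual derivatives. The proposition combines the identity of Hoderlein and Mammen (2007) with the cumulative weight of Yu (2026). It requires neither rank invariance nor a density for the dose or the outcome.

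### 2.2 Weights That Survive Selection on Variance

Suppose that $Y(d)=\sigma(D,X)\varepsilon$ for every $d$, where $\varepsilon$ has mean zero and is independent of $(D,X)$. Treatment affects nobody and mean independence holds. Units at different doses differ only in their volatility.

**Proposition 2.** *Fix the law of $(D,X)$. A weight $\alpha\in\mathcal A$ gives $\tau_\alpha=0$ in all such populations if and only if it does not depend on $u$, up to a null set.*

Within $\mathcal A$, allowing selection on variance therefore amounts to giving up dependence on the rank.

## 3 Optimal Estimands and the Price of Selection on Variance

### 3.1 Criterion and Regularity Conditions

**Assumption 2.**

(a) $0<c_1\le\sigma^2(D,X)\le c_2$ and $\mathbb E[Y^2]<\infty$.

(b) $\mathbb E[\operatorname{Var}(D\mid X)]>0$.

(c) $Q(d,x,\cdot)$ is locally absolutely continuous on $(0,1)$, with derivative $q(d,x,\cdot)$.

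Part (c) holds if the outcome has a conditional density that is positive on an interval and zero elsewhere. It also permits mass points, such as zero earnings. Define
$$
\psi_\alpha=\int_0^1\alpha(D,X,v)\,q(D,X,v)\,\{v-\mathbb I(U\le v)\}\,\mathrm dv,\qquad V_S(\alpha)=\mathbb E[\psi_\alpha^2],
$$
and
$$
T(d,x,u)=q(d,x,u)\int_u^1\{Q(d,x,v)-\mu(d,x)\}\,\mathrm dv\ \ge 0 .
$$
The function $T$ is the Stein kernel of the outcome (Stein, 1986), indexed by rank. When there is a density, it equals $\mathbb E[(Y-\mu)\mathbb I(Y>y)\mid d,x]/f(y\mid d,x)$ at $y=Q(d,x,u)$.

**Lemma 1.** *Under Assumption 2, the following hold for bounded $\alpha$.*

*(a) $\psi_\alpha$ is the efficient influence function of $\tau_\alpha$ when the law of $(D,X)$ is held fixed.*

*(b) $\mathbb E[T\mid D,X]=\sigma^2$. If $\alpha$ does not depend on $u$, then $\psi_\alpha=\alpha\,(Y-\mu)$.*

*(c) $V_S(\alpha)\le\mathbb E[T\alpha^2]$.*

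These facts are classical. Part (c) is the variance inequality of Cacoullos (1982); see also Saumard (2019). By part (b), $V_S$ extends the conditional efficiency bound $\mathbb E[\alpha^2\sigma^2]$ minimized by Crump et al. (2006), Hines et al. (2023) and Yu (2026).

For a bounded function $\lambda(d,x,u)\ge0$, write
$$
e_\lambda=\frac{\mathbb E[\lambda D\mid X,U]}{\mathbb E[\lambda\mid X,U]},\qquad 
K_\lambda=\mathbb E[\lambda(D-e_\lambda)^2],\qquad 
\alpha_\lambda=\frac{\lambda\,(D-e_\lambda)}{K_\lambda},
\tag{1}
$$
with $0/0=0$ in the first ratio. The known optimum among weights free of $u$ is $\alpha_\omega$, where $\omega=\sigma^{-2}$. We define the price $\Pi\in[0,\infty]$ by
$$
V_{\rm mean}=V_S(\alpha_\omega)=\frac1{K_\omega},\qquad 
V_{\rm full}=\inf_{\alpha\in\mathcal A_+}V_S(\alpha),\qquad 
\Pi=\frac{V_{\rm mean}}{V_{\rm full}}-1 .
$$

The price has a dual expression. Call $S(d,x,u)$ a *score* if it is square-integrable and $\mathbb E[S\mid D,X]=0$. Perturbing the outcome law along $S$ moves its $u$-quantile at the rate
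$$
\delta_S(d,x,u)=q(d,x,u)\int_u^1S(d,x,v)\,\mathrm dv .
$$

**Proposition 3.** *Suppose Assumption 2 holds, and let $D'$ be a conditionally independent copy of $D$ given $(X,U)$. Then $1/V_{\rm full}$ is the minimum of $\mathbb E[S^2]$ over scores satisfying*
$$
\delta_S(D',X,U)-\delta_S(D,X,U)\ge D'-D\quad\text{almost surely on }\{D'>D\}.
\tag{2}
$$
*The minimum over the empty set is $\infty$.*

Thus $1/V_{\rm full}$ is the least Fisher information of a perturbation that steepens every quantile curve at rate one or more.

### 3.2 Stein Balancing Weights

For $\theta\in(0,1)$, set
$$
s_\theta=(1-\theta)\sigma^2+\theta T,\qquad \lambda_\theta=1/s_\theta ,
$$
and abbreviate the objects in (1) to $e_\theta$, $K_\theta$ and $\alpha_\theta$. The term $(1-\theta)\sigma^2$ keeps the weight bounded.

**Theorem 1 (Improvement at Every Law).** *Under Assumption 2, for every $\theta\in(0,1)$, the weight $\alpha_\theta$ belongs to $\mathcal A_+$ and*
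$$
V_S(\alpha_\theta)\ \le\ \frac1{K_\theta}\ =\ V_{\rm mean}-\mathbb E\big[s_\theta(\alpha_\theta-\alpha_\omega)^2\big].
$$

The Stein kernel divides the conditional variance among the ranks. By Lemma 1(c), one may treat the rank as an extra covariate with noise variance $T$, although errors at different ranks are correlated. Precision weighting can then be carried out rank by rank, and this preserves non-negativity.

For a binary treatment with propensity score $e(x)$, the weight on the conditional quantile treatment effect at $(x,u)$ is proportional to
$$
\left(\frac{s_\theta(1,x,u)}{e(x)}+\frac{s_\theta(0,x,u)}{1-e(x)}\right)^{-1}.
$$
Setting $\theta=0$ returns the weight of Crump et al. (2006).

**Remark 1.** The gain can be arbitrarily large. If the standardized outcome has the same law at every $(d,x)$, then $T=\sigma^2t(u)$ and $K_\theta/K_\omega=\int(1-\theta+\theta t)^{-1}\mathrm du$. A gamma variable with shape $\nu$ and unit scale has Stein kernel $y$. Letting $\theta\uparrow1$ gives $1+\Pi\ge\nu/(\nu-1)$ for $\nu>1$, and $\Pi=\infty$ for exponential errors.

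### 3.3 When the Relaxation Is Free

Write $\tilde D=D-e_\omega(X)$.

**Theorem 2 (Zero Price).** *Suppose Assumption 2 holds and fix $\theta\in(0,1)$. The following are equivalent.*

*(i) $\Pi=0$.*

*(ii) $V_S(\alpha_\theta)=V_{\rm mean}$.*

*(iii) $\tilde D\,(\omega T-1)=k(X,U)$ almost surely, for some function $k$.*

*(iv) $V_S(\alpha)\ge V_{\rm mean}$ for every $\alpha\in\mathcal A$.*

*Suppose they hold. Then, for almost every $x$ such that $e_\omega(x)$ is in the support of $D$ given $X=x$, the outcome is conditionally Gaussian at almost every observed dose $d\ne e_\omega(x)$.*

The equivalence of (ii) and (iv) shows that one closed-form weight improves on $\alpha_\omega$ whenever any rank weight does. Gaussian outcomes have $T=\sigma^2$, so they satisfy (iii) for any mean and variance functions.

The support condition matters because $T$ is non-negative and averages to $\sigma^2$. This forces $\int|k(x,u)|\,\mathrm du\le2|d-e_\omega(x)|$ at observed doses, so doses near $e_\omega(x)$ force $k$ to vanish. A desert removes those doses. Departures from normality on its two sides can then offset each other.

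For a binary treatment, (iii) says that $T(1,x,u)/e(x)+T(0,x,u)/(1-e(x))$ is constant in $u$. If the two arms differ only in location and scale, this again forces normality. The exception therefore cannot arise in the classical models.

### 3.4 The Sharp Order of the Price

Let $\mathrm{TV}(d,x)$ be the total variation distance between the conditional law of $Y$ and the normal law with the same mean and variance. We measure non-normality, and the mass of doses near $e_\omega$, by
$$
\Delta=\mathbb E\big[|\tilde D|\,\mathrm{TV}(D,X)\big],\qquad 
p_\eta(x)=\mathbb P(|\tilde D|\le\eta\mid X=x),\qquad 
\pi(\eta)=\frac1{\mathbb E[1/p_\eta(X)]}.
$$

**Theorem 3 (Matching Bounds).** *Fix a law of $(D,X)$ and functions $\mu,\sigma^2$ satisfying Assumption 2(a) and (b).*

*(a) Every outcome law with these moments that satisfies Assumption 2(c) has*
$$
\Pi\ \ge\ \frac{V_{\rm mean}}{V_S(\alpha_{1/2})}-1\ \ge\ \frac{\Delta^2\,\pi(\Delta/8)}{256\,c_2K_\omega}.
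$$

*(b) For every $\eta>0$, some outcome law with these moments and smooth positive conditional densities has*
$$
\Delta\ge\frac{\eta}{40}\,\mathbb P(|\tilde D|\ge2\eta),\qquad 
\Pi\le\frac{100\,\eta^2}{c_1K_\omega}\,\mathbb P(|\tilde D|<2\eta).
$$
*If $\mu$ and $\sigma$ are Lipschitz in $d$, uniformly in $x$, this law arises from a population satisfying Assumption 1.*

*(c) Suppose $p_\eta(x)\asymp\eta^\gamma$ as $\eta\downarrow0$, uniformly in $x$, for some $\gamma\ge0$. Then, over the laws in (a),*
$$
\inf\{\Pi:\Delta\ge\delta\}\asymp\delta^{2+\gamma}\qquad\text{as }\delta\downarrow0 .
$$

Three cases are of particular interest.

*Mass point at $e_\omega$.* Here $\gamma=0$, and the least price is quadratic in the distance from normality.

*Regular density near $e_\omega$.* If the dose density is bounded above and away from zero there, then $\gamma=1$ and the least price is cubic.

*Desert around $e_\omega$.* If $|\tilde D|\ge2\eta$ almost surely, part (b) gives outcomes that are non-Gaussian at every observed dose and have price exactly zero.

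The lower bound is delivered by the single weight $\alpha_{1/2}$. No rank weight can therefore guarantee a gain of larger order in the setting of part (c).

**Remark 2.** If the conditional outcome laws are symmetric, then $\alpha_\theta$ is symmetric about $u=1/2$. Hence $\tau_{\alpha_\theta}=\mathbb E[\bar\alpha\mu]$ with $\bar\alpha=\int\alpha_\theta\,\mathrm du$, which is a non-negatively weighted estimand of the kind identified by Yu (2026). A researcher willing to maintain symmetry can thus obtain the gain under mean independence.

## 4 Estimation via DML

Fix $\theta\in(0,1)$ and $\epsilon\in(0,1/2)$, and let $\lambda=\lambda_\theta\,\mathbb I(\epsilon\le u\le1-\epsilon)$. As $\epsilon\downarrow0$, $\alpha_\lambda$ converges boundedly to $\alpha_\theta$. Lemma 1(c) then gives $V_S(\alpha_\lambda)\to V_S(\alpha_\theta)$, so a strict gain survives light trimming.

The estimator uses sample splitting as in Chernozhukov et al. (2018) and the recentered influence function of Firpo, Fortin and Lemieux (2009). Integrals and $L_2$ norms in this section are restricted to $u\in[\epsilon,1-\epsilon]$.

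1. On an auxiliary sample, estimate $Q$, $q$ and $\lambda$. Keep $\hat\lambda$ positive on $[\epsilon,1-\epsilon]$ and zero elsewhere, and write $\hat\alpha=\alpha_{\hat\lambda}$.

2. On the same sample, form estimates $\hat e$ of $e_{\hat\lambda}$ and $\hat\rho$ of $\rho_{\hat\lambda}=\mathbb E[\hat\lambda Q\mid X,U]/\mathbb E[\hat\lambda\mid X,U]$.

3. On an independent sample of size $n$, evaluate these functions at $(D_i,X_i,u)$ and compute
$$
Z_i=\hat Q+\hat q\,\{u-\mathbb I(Y_i\le\hat Q)\},\qquad 
\hat\tau=\frac{\sum_i\int\hat\lambda\,(D_i-\hat e)(Z_i-\hat\rho)\,\mathrm du}{\sum_i\int\hat\lambda\,(D_i-\hat e)^2\,\mathrm du}.
$$

In an experiment the law of $D$ given $X$ is known. Let $\mathbb E_i$ denote integration over that law at $X_i$, and define
$$
\tilde\tau=\frac{\sum_i\int\{\mathbb E_i[\hat\alpha\hat Q]+\hat\alpha\,(Z_i-\hat Q)\}\,\mathrm du}{\sum_i\int\mathbb E_i[\hat\alpha D]\,\mathrm du},\qquad 
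\tau_S=\frac{\sum_i\int\mathbb E_i[\hat\alpha Q]\,\mathrm du}{\sum_i\int\mathbb E_i[\hat\alpha D]\,\mathrm du}.
$$
The unknown constant $K_{\hat\lambda}$ cancels from $\tilde\tau$. Under Assumption 1, both $\tau_{\hat\alpha}$ and its sample analogue $\tau_S$ are convex averages of causal derivatives, however poorly $\lambda$ is estimated.

**Theorem 4 (Asymptotic Normality).** *Suppose Assumption 2 holds, together with the following conditions.*

*(i) On the trimmed range, $Q$, $q$, $1/q$ and all the estimators are bounded by a constant $C$, and for all $y$,*
$$
\big|\mathbb P(Y\le y\mid d,x)-u-(y-Q)/q\big|\le C(y-Q)^2 .
$$

*(ii) $\|\hat\lambda-\lambda\|$ and $\|\hat q-q\|$ are $o_P(1)$.*

*(iii) $\|\hat Q-Q\|$, $\|\hat e-e_{\hat\lambda}\|$ and $\|\hat\rho-\rho_{\hat\lambda}\|$ are $o_P(n^{-1/4})$, and $\|\hat Q-Q\|\,\|\hat q-q\|=o_P(n^{-1/2})$.*

*Let $\chi(D,X)=\int\alpha_\lambda\{Q-\rho_\lambda-\tau_{\alpha_\lambda}(D-e_\lambda)\}\,\mathrm du$. Then*
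$$
\sqrt n(\hat\tau-\tau_{\hat\alpha})\xrightarrow{d}\mathcal N\big(0,V_S(\alpha_\lambda)+\mathbb E[\chi^2]\big),\qquad 
\sqrt n(\tilde\tau-\tau_S)\xrightarrow{d}\mathcal N\big(0,V_S(\alpha_\lambda)\big).
$$

The targets use the learned weight, so the Stein kernel needs only to be estimated consistently.

**Remark 3.** The term $\mathbb E[\chi^2]$ reflects effect heterogeneity. The criterion $V_S$ omits it, here as in the earlier literature, and we do not rank total variances in general. We can do so when $\mu(d,x)=\tau d+g(x)$. The estimator of Yu (2026), under the conditions given there, then has influence function $\psi_{\alpha_\omega}$. Combining it with $\hat\tau$ in proportions $1-w$ and $w$ gives total variance at most
$$
(1-w)V_{\rm mean}+wV_S(\alpha_\lambda)+w^2\,\mathbb E[\chi^2].
$$
This is below $V_{\rm mean}$ for small $w>0$ whenever $V_S(\alpha_\lambda)<V_{\rm mean}$.

## 5 Conclusion

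Precision weighting is optimal among the balancing weights that tolerate selection on variance. Under full unconfoundedness, Stein balancing weights improve on it whenever a rank weight can, while keeping a convex causal interpretation. The guaranteed gain depends on the non-normality of the outcome and on the mass of doses near the precision-weighted propensity.

The gain comes with a change of target population toward ranks at which the Stein kernel is small, so applied work should report $W_\alpha$ by rank. The Stein weight need not attain $V_{\rm full}$ exactly, and we have not studied its finite-sample performance.

## Appendix: Proofs

### A.1 Identification

**Proof of Proposition 1.** Condition on $X=x$. Let $Q(d,\cdot)$ be the quantile function of $Y(d)$. By Assumption 1(a) and (b), it is a version of the observed conditional quantile function.

For $p\in(0,1)$, put $L_p(d)=\int_p^1Q(d,u)\,\mathrm du$. This is the maximum of $\mathbb E[Y(d)\mathbb I_B]$ over events of probability $1-p$, and it is attained at $B_d=\{U(d)>p\}$. Hence $|L_p(d')-L_p(d)|\le\mathbb E|Y(d')-Y(d)|$, so $L_p$ is absolutely continuous.

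By Lebesgue's differentiation theorem for Bochner integrals, the map $d\mapsto Y(d)\in L_1$ has derivative $Y'(d)$ at almost every $d$. The function $d'\mapsto L_p(d')-\mathbb E[Y(d')\mathbb I_{B_d}]$ is non-negative and vanishes at $d'=d$. Therefore, for almost every $d$,
$$
L_p'(d)=\mathbb E[Y'(d)\mathbb I_{B_d}]=\int_p^1\beta(d,u)\,\mathrm du,\qquad \beta(d,u)=\mathbb E[Y'(d)\mid U(d)=u].
$$
Integrate in $d$ and differentiate in $p$. For every $d'$ and almost every $u$, this gives
$$
Q(d',u)=Q(\underline d,u)+\int_{\underline d}^{\bar d}\mathbb I(d'>d)\,\beta(d,u)\,\mathrm dd .
$$
Now multiply by $\alpha(d',x,u)$ and integrate over the law of $(D,X,U)$. Fubini's theorem applies by Assumption 1(c). The first term vanishes by balance, and the second is $\mathbb E\iint W_\alpha\beta\,\mathrm du\,\mathrm dd$. Since $U(d)$ is uniform given $X$, this is the first claim. The total weight is $\mathbb E[\alpha(D-\underline d)]=1$. ∎

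**Proof of Proposition 2.** If $\alpha$ is free of $u$, then $\tau_\alpha=\mathbb E[\alpha\sigma]\,\mathbb E[\varepsilon]=0$.

Conversely, let the quantile function $Q_0$ of $\varepsilon$ be a strictly increasing polynomial with integral zero. Comparing $\sigma=1$ with $\sigma=1+\mathbb I_B(D,X)$ for every measurable $B$ gives $\int\alpha(D,X,u)Q_0(u)\,\mathrm du=0$ almost surely. Countably many such $Q_0$ span all polynomials with integral zero. Thus $\alpha(D,X,\cdot)$ is almost surely constant. ∎

### A.2 The Criterion

**Proof of Lemma 1.** Condition on $(D,X)$. We have
$$
\int_0^1q(v)\,|v-\mathbb I(u\le v)|\,\mathrm dv=\int_0^1|Q(u)-Q(v)|\,\mathrm dv\le|Q(u)-\mu|+\sigma .
$$
This bound justifies the uses of Fubini's theorem below. It also shows that $\delta_S$ is integrable for every score $S$. Since $\int\{v-\mathbb I(u\le v)\}S(u)\,\mathrm du=\int_v^1S$,
$$
\mathbb E[\psi_\alpha S\mid D,X]=\mathbb E[\alpha\delta_S\mid D,X].
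\tag{A.1}
$$

(a) Multiply the conditional law of $Y$ by $1+tS$, where $S$ is a bounded score that is a function of the data. The quantile function becomes $Q\circ G_t^{-1}$, with $G_t(u)=u+t\int_0^uS$. Let $A(u)=\int_0^u\alpha$. Integration by parts shows that $\int\alpha Q\,\mathrm du$ changes by
$$
-\int_0^1\{A(G_t(u))-A(u)\}\,q(u)\,\mathrm du .
$$
The integrand is bounded by a constant times $|t|\,u(1-u)q(u)$, and $\int u(1-u)q\,\mathrm du\le\sigma$. Dominated convergence gives the pathwise derivative $\mathbb E[\alpha\delta_S]=\mathbb E[\psi_\alpha S]$. Finally, $\psi_\alpha$ is a function of the data with conditional mean zero, so it lies in the tangent space.

(b) The function $\psi_\alpha$ has mean zero and satisfies $\psi_\alpha(u)-\psi_\alpha(u')=\int_{u'}^u\alpha q$. It therefore equals $\alpha(Y-\mu)$ when $\alpha$ is constant in $u$. Because $T=\delta_{Y-\mu}$, taking $\alpha=1$ and $S=Y-\mu$ in (A.1) gives $\mathbb E[T\mid D,X]=\sigma^2$.

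(c) The conditional variance of $\psi_\alpha$ is $\iint\alpha(u)\alpha(v)\Gamma(u,v)\,\mathrm du\,\mathrm dv$, where $\Gamma(u,v)=(u\wedge v-uv)q(u)q(v)\ge0$. Integration by parts gives
$$
\int_0^1\Gamma(u,v)\,\mathrm dv=q(u)\Big\{u\int_u^1Q-(1-u)\int_0^uQ\Big\}=T(u).
$$
The claim follows from $2\alpha(u)\alpha(v)\le\alpha(u)^2+\alpha(v)^2$. ∎

We record three consequences. Let $\varepsilon=(Y-\mu)/\sigma$, and let $g$ be an indefinite integral of a bounded Borel function $g'$. Taking $\alpha=g'(\varepsilon)/\sigma$ and $S=\varepsilon$ in (A.1) gives Stein's identity,
$$
\mathbb E[\varepsilon g(\varepsilon)-g'(\varepsilon)\mid D,X]=\mathbb E[(\omega T-1)g'(\varepsilon)\mid D,X].
\tag{A.2}
$$
For each Borel set $B$, the equation $g'(y)-yg(y)=\mathbb I_B(y)-\mathbb P(\mathcal N(0,1)\in B)$ has a solution with $|g'|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). This yields the bound of Cacoullos, Papathanasiou and Utev (1994),
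$$
\mathrm{TV}(D,X)\le2\,\mathbb E\big[|\omega T-1|\,\big|\,D,X\big].
\tag{A.3}
$$
Finally, suppose that $\delta_S-D$ is a function of $(X,U)$. Then (A.1) gives $\mathbb E[\psi_\alpha S]=1$ for all $\alpha\in\mathcal A$. By the Cauchy–Schwarz inequality,
$$
V_S(\alpha)\ge1/\mathbb E[S^2]\qquad\text{for all }\alpha\in\mathcal A.
\tag{A.4}
$$

**Proof of Proposition 3.** Put $r=\delta_S-D$. By (A.1), $\mathbb E[\psi_\alpha S]=1+\mathbb E[\alpha r]$. We first show that (2) holds if and only if $\mathbb E[\alpha r]\ge0$ for all $\alpha\in\mathcal A_+$.

Suppose (2) holds. For almost every $(x,u)$, each set $\{d:r(d,x,u)>c\}$ is an upper half-line, up to a null set of the dose law. The integral of $\alpha$ over this set is a value or a left limit of $W_\alpha$, so it is non-negative. Writing $r=\int\{\mathbb I(r>c)-\mathbb I(0>c)\}\,\mathrm dc$ and using balance gives $\mathbb E[\alpha r]\ge0$.

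Suppose (2) fails. The event $B=\{D'>D,\ r(D',X,U)<r(D,X,U)\}$ then has positive probability. Set
$$
\alpha(d,x,u)=\mathbb P(B\mid D'=d,x,u)-\mathbb P(B\mid D=d,x,u).
$$
For integrable $g$, we have $\mathbb E[\alpha g\mid X,U]=\mathbb E[\mathbb I_B\{g(D',X,U)-g(D,X,U)\}\mid X,U]$. Taking $g$ to be $1$, $\mathbb I(D>d)$ and $D$ shows that a positive multiple of $\alpha$ lies in $\mathcal A_+$. Taking $g=r$ gives $\mathbb E[\alpha r]<0$.

By the Cauchy–Schwarz inequality, every score satisfying (2) has $V_{\rm full}\,\mathbb E[S^2]\ge1$. In particular, there is no such score if $V_{\rm full}=0$. If $V_{\rm full}>0$, let $\psi^\circ$ be the element of least norm in the closure of the convex set $\{\psi_\alpha:\alpha\in\mathcal A_+\}$. It satisfies $\mathbb E[\psi_\alpha\psi^\circ]\ge V_{\rm full}$ on $\mathcal A_+$. So $S=\psi^\circ/V_{\rm full}$ satisfies (2) and has $\mathbb E[S^2]=1/V_{\rm full}$. ∎

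### A.3 The Main Theorems

**Proof of Theorem 1.** We have $0<\lambda_\theta\le1/((1-\theta)c_1)$ almost surely. Also $K_\theta>0$, since otherwise $D$ would be a function of $(X,U)$, contrary to Assumption 2(b). So $\alpha_\theta\in\mathcal A$.

For fixed $(x,u)$, the weight $\alpha_\theta$ has mean zero and changes sign once in $d$, from negative to positive. Its upper-tail integrals are therefore non-negative, as in Yu (2026). Thus $\alpha_\theta\in\mathcal A_+$. The same argument applies to every $\alpha_\lambda$ with $K_\lambda>0$.

For any $\alpha\in\mathcal A$, we have $\mathbb E[s_\theta\alpha_\theta\alpha]=\mathbb E[(D-e_\theta)\alpha]/K_\theta=1/K_\theta$. Consequently,
$$
\mathbb E[s_\theta\alpha^2]=1/K_\theta+\mathbb E[s_\theta(\alpha-\alpha_\theta)^2].
\tag{A.5}
$$
The weight $\alpha_\omega$ is free of $u$, so $\mathbb E[s_\theta\alpha_\omega^2]=V_{\rm mean}$ by Lemma 1(b). Taking $\alpha=\alpha_\omega$ in (A.5) proves the stated equality.

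Identity (A.5) also holds with $\sigma^2$, $K_\omega$ and $\alpha_\omega$ in place of $s_\theta$, $K_\theta$ and $\alpha_\theta$. It then gives $\mathbb E[\sigma^2\alpha_\theta^2]\ge V_{\rm mean}\ge1/K_\theta$. Since
$$
1/K_\theta=(1-\theta)\,\mathbb E[\sigma^2\alpha_\theta^2]+\theta\,\mathbb E[T\alpha_\theta^2],
$$
we obtain $\mathbb E[T\alpha_\theta^2]\le1/K_\theta$. Lemma 1(c) completes the proof. ∎

**Proof of Theorem 2.** Theorem 1 gives $V_{\rm full}\le V_S(\alpha_\theta)\le V_{\rm mean}$. Hence (iv) implies (i), and (i) implies (ii).

Under (ii), Theorem 1 gives $K_\theta=K_\omega$ and $\alpha_\theta=\alpha_\omega$. Therefore
$$
D-e_\theta=s_\theta\omega\tilde D=\tilde D+\theta\tilde D(\omega T-1),
$$
which is (iii) with $k=(e_\omega-e_\theta)/\theta$.

Under (iii), the score $S=\omega\tilde D(Y-\mu)$ has $\delta_S=\tilde D+k$ and $\mathbb E[S^2]=K_\omega$. Then (A.4) gives (iv).

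For the last claim, (iii) and Lemma 1(b) give $\int|k(x,u)|\,\mathrm du\le2|d-e_\omega(x)|$ for almost every observed $(d,x)$. If $e_\omega(x)$ is in the conditional support, the right side has essential infimum zero, so $k(x,\cdot)=0$. Hence $\omega T=1$ whenever $d\ne e_\omega(x)$, and (A.3) gives normality. ∎

**Proof of Theorem 3(a).** Take $\theta=1/2$, and write $s=s_\theta$ and $G=K_\theta-K_\omega$. By Theorem 1, it suffices to prove $G\ge\Delta^2\pi(\Delta/8)/(256c_2)$. Put $\eta=\Delta/8$. We may assume $\eta>0$ and $\pi(\eta)>0$.

Let
$$
N=\tilde D(\omega T-1),\qquad k=2(e_\omega-e_\theta),\qquad R=N-k .
$$
Then $D-e_\theta-s\omega\tilde D=-R/2$. Balance gives $\mathbb E[(D-e_\theta)\omega\tilde D]=K_\omega$, and Lemma 1(b) gives $\mathbb E[s\omega^2\tilde D^2]=K_\omega$. Expanding the square yields
$$
\mathbb E[R^2/s]=4(K_\theta-2K_\omega+K_\omega)=4G .
$$
For any function $b(D,X)\ge0$, the Cauchy–Schwarz inequality now gives
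$$
\mathbb E[b|R|]\le2\sqrt{G\,\mathbb E[b^2s]}\le2\sqrt{c_2G\,\mathbb E[b^2]}.
\tag{A.6}
$$
Choose $b=\mathbb I(|\tilde D|\le\eta)/p_\eta(X)$. Then $\mathbb E[b\mid X,U]=1$, $\mathbb E[b^2]=1/\pi(\eta)$ and $\mathbb E[b|N|]\le2\eta$. Since $k$ depends only on $(X,U)$,
$$
\mathbb E|k|=\mathbb E[b|k|]\le2\eta+2\sqrt{c_2G/\pi(\eta)} .
$$
Combine this with (A.3), and with (A.6) at $b=1$:
$$
\Delta/2\le\mathbb E|N|\le\mathbb E|k|+\mathbb E|R|\le\Delta/4+4\sqrt{c_2G/\pi(\eta)} .
$$
Rearranging proves the claim. ∎

Part (b) requires outcome laws with a prescribed Stein kernel. They solve a singular boundary value problem of the type studied by Crandall, Rabinowitz and Tartar (1977). We give a direct argument.

**Lemma A1.** *For each $|z|\le1/2$, there is a law with mean zero, variance one, a smooth positive density and Stein kernel $t_z(u)=1+z(2u-1)$. Its total variation distance from $\mathcal N(0,1)$ is at least $|z|/40$. Its quantile function $Q_z$ is Lipschitz in $z$ as an element of $L_2(0,1)$.*

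**Proof.** *Existence.* We solve $-MM''=t_z$ with $M(0)=M(1)=0$. The function $I(u)=\varphi(\Phi^{-1}(u))$, built from the standard normal density and distribution function, solves this problem for $z=0$.

The concave functions $M$ with $0\le M\le3I$ form a compact convex subset of $C[0,1]$. Let $\bar M$ be $M$ truncated to $[I/2,2I]$. Since $t_z/\bar M\le3/I$, the map
$$
M\longmapsto\int_0^1(u\wedge v-uv)\,\frac{t_z(v)}{\bar M(v)}\,\mathrm dv
$$
sends this set into itself. It is continuous by dominated convergence. Schauder's theorem gives a fixed point $M_z$, which satisfies $-M_z''=t_z/\bar M_z$.

On any component of $\{M_z<I/2\}$, the difference $M_z-I/2$ would be concave, negative and zero at the endpoints, which is impossible. On any component of $\{M_z>2I\}$, the difference $M_z-2I$ would be convex, positive and zero at the endpoints, which is also impossible. Hence $I/2\le M_z\le2I$ and $-M_zM_z''=t_z$.

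Set $Q_z=-M_z'$. It is smooth, and its derivative $t_z/M_z$ lies between $1/(4I)$ and $3/I$. As $1/I=(\Phi^{-1})'$, the function $Q_z$ is square-integrable and maps onto $\mathbb R$. Also $\int_u^1Q_z=M_z(u)$. The law therefore has mean zero, Stein kernel $t_z$ and variance $\int t_z=1$.

*Dependence on $z$.* Let $J=M_z-M_{z'}$. The Cauchy–Schwarz inequality gives $|J(u)|\le\|J'\|_2\sqrt{u(1-u)}$. Integrating by parts and using $J\,(1/M_z-1/M_{z'})\le0$, we get
$$
\|J'\|_2^2=\int J\Big(\frac{t_z}{M_z}-\frac{t_{z'}}{M_{z'}}\Big)\le|z-z'|\int\frac{|J|}{M_z}\le2|z-z'|\,\|J'\|_2\int\frac{\sqrt{u(1-u)}}{I(u)}\,\mathrm du .
$$
The last integral is finite, and $\|J'\|_2=\|Q_z-Q_{z'}\|_2$.

*Distance from normality.* The median $m$ satisfies $|m|\le1$. Let $g(y)=-(3-|y-m|)_+$ and $H(y)=yg(y)-g'(y)$. Then $|H|\le5$, and $H$ has mean zero under $\mathcal N(0,1)$. By (A.2) and Chebyshev's inequality,
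$$
|\mathbb E H(Q_z(U))|=|z|\,\mathbb E\big[|2U-1|\,\mathbb I(|Q_z(U)-m|<3)\big]\ge|z|\left(\tfrac12-\tfrac14\right).
$$
The left side is at most ten times the total variation distance. ∎

**Proof of Theorem 3(b) and (c).** Define the outcome by
$$
Y=\mu+\sigma Q_z(U),\qquad z=\frac{\eta\tilde D}{\max(\tilde D^2,4\eta^2)} .
$$
On $\{|\tilde D|\ge2\eta\}$ we have $z\tilde D=\eta$. Lemma A1 then gives the bound on $\Delta$.

To bound the price, set
$$
r(u)=\frac{\tilde D+\eta(2u-1)}{t_z(u)},\qquad S=-\frac1\sigma\,\partial_u(rM_z).
$$
Then $\int_0^1S\,\mathrm du=0$. Since $q=\sigma t_z/M_z$, we have $\delta_S=\tilde D+\eta(2U-1)$, so $\delta_S-D$ is a function of $(X,U)$.

If $|\tilde D|\ge2\eta$, then $r=\tilde D$ and $\int S^2\,\mathrm du=\omega\tilde D^2$.

If $|\tilde D|<2\eta$, then $|r|\le6\eta$ and $|r'|=2|\eta-z\tilde D|/t_z^2\le8\eta$. Since $\|M_z'\|_2=1$ and $M_z\le1/2$, we get $\int S^2\,\mathrm du\le100\eta^2/c_1$.

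Together these give $\mathbb E[S^2]\le K_\omega+100\eta^2\,\mathbb P(|\tilde D|<2\eta)/c_1$. The bound on $\Pi$ follows from (A.4).

If $\mu$ and $\sigma$ are Lipschitz in $d$, then $d\mapsto\mu+\sigma Q_z$ is a Lipschitz curve in $L_2(0,1)$. It is thus the integral of its derivative. Evaluating this integral at $U$ gives potential outcome paths satisfying Assumption 1.

For (c), the lower bound follows from (a) because $\pi$ is non-decreasing. For the upper bound, Assumption 2(b) gives $\mathbb P(|\tilde D|\ge2\eta)\ge c>0$ for all small $\eta$. Apply (b) with $\eta=40\delta/c$. ∎

### A.4 Estimation

**Proof of Theorem 4.** Condition on the auxiliary sample. Write $e=e_{\hat\lambda}$, $\rho=\rho_{\hat\lambda}$ and $Z^\circ=Q+q\{u-\mathbb I(Y\le Q)\}$. Condition (i) gives, for a constant $C'$,
$$
\begin{aligned}
|\mathbb E[Z-Q\mid D,X]|&\le C'\{|\hat Q-Q|\,|\hat q-q|+(\hat Q-Q)^2\},\\
\mathbb E[(Z-Z^\circ)^2\mid D,X]&\le C'\{|\hat Q-Q|+(\hat q-q)^2\}.
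\end{aligned}
\tag{A.7}
$$

Replace $(\hat e,\hat\rho,Z)$ by $(e,\rho,Z^\circ)$ in the summands of $\hat\tau$. Each summand changes by $o_P(1)$ in $L_2$. By the definitions of $e$ and $\rho$, the means of the numerator and denominator summands change by
$$
\mathbb E\!\int\hat\lambda\{(D-\hat e)(Z-Q)+(\hat e-e)(\hat\rho-\rho)\}\,\mathrm du
\qquad\text{and}\qquad
\mathbb E\!\int\hat\lambda(\hat e-e)^2\,\mathrm du,
$$
up to sign. Both are $o_P(n^{-1/2})$ by (A.7) and condition (iii). Chebyshev's inequality shows that the two sample averages change by $o_P(n^{-1/2})$. Hence
$$
\hat\tau-\tau_{\hat\alpha}=\frac{n^{-1}\sum_i\int\hat\lambda(D_i-e)\{Z_i^\circ-\rho-\tau_{\hat\alpha}(D_i-e)\}\,\mathrm du+o_P(n^{-1/2})}{K_{\hat\lambda}+o_P(1)} .
$$

These summands are bounded and have mean zero. On the trimmed range, $\mathbb E[\lambda\mid X,U]>0$. Condition (ii) and bounded convergence therefore show that $(e,\rho,K_{\hat\lambda},\tau_{\hat\alpha})$ converges to $(e_\lambda,\rho_\lambda,K_\lambda,\tau_{\alpha_\lambda})$ in probability, the first two in $L_2$. A second use of Chebyshev's inequality gives
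$$
\hat\tau-\tau_{\hat\alpha}=\frac1n\sum_i(\psi_{\alpha_\lambda,i}+\chi_i)+o_P(n^{-1/2}).
$$
The two terms are uncorrelated because $\mathbb E[\psi_{\alpha_\lambda}\mid D,X]=0$. The central limit theorem gives the first claim.

The $i$th summand in the numerator of $\tilde\tau-\tau_S$ is
$$
\int\hat\alpha\,(Z_i-Q)\,\mathrm du-\int\big\{\hat\alpha\,(\hat Q-Q)-\mathbb E_i[\hat\alpha(\hat Q-Q)]\big\}\,\mathrm du .
$$
By (A.7), the first integral has mean $o_P(n^{-1/2})$ and converges in $L_2$ to $\psi_{\alpha_\lambda,i}$. The second has mean zero and vanishing variance. The denominator, divided by $n$, converges to one. Chebyshev's inequality and the central limit theorem give the second claim. ∎
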